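# How Many Function Queries Does a Zeroth-Order Frank-Wolfe Method Need for Non-Convex Finite Sums?

Claude

*Autonomous unpublished manuscript*

## Abstract

For an average of $n$ smooth non-convex functions on a convex set $\Omega\subset\mathbb R^d$, the best known zeroth-order methods reach Frank-Wolfe gap $\epsilon$ with $O(d\sqrt n/\epsilon^2)$ function queries. We replace the factor $d$, up to logarithms, by a geometric quantity $\kappa(\Omega)\le d/2$, without increasing the order of the number of linear oracle calls. The query complexity drops to $O(\sqrt{nd\log d}/\epsilon^2)$ on the $\ell_1$ ball and the simplex, and to $O(d^{3/4}\sqrt n/\epsilon^2)$ on the nuclear-norm ball. We then prove a lower bound for all randomized algorithms that see exact function values. In an explicit parameter range, it matches our upper bound up to a power of $\log d$ on every compact convex set whose $\kappa$ exceeds a polylogarithmic threshold. On the nuclear-norm ball, the Euclidean ball and the cube, the two bounds match up to constants.

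## 1. Introduction

We study the problem

$$\min_{\mathbf x\in\Omega}F(\mathbf x)=\frac1n\sum_{i=1}^nf_i(\mathbf x),\tag{1}$$

in which $\Omega\subset\mathbb R^d$ is compact and convex, and the smooth, possibly non-convex components can be accessed only through their values. Robust sparse regression has this form over an $\ell_1$ ball, robust matrix completion over a nuclear-norm ball, and black-box adversarial attack over a cube. Linear optimization is cheap on all three sets, which favors the method of Frank & Wolfe (1956).

With full gradients, that method needs $O(1/\epsilon^2)$ iterations on non-convex problems (Lacoste-Julien, 2016). Recursive variance reduction (Nguyen et al., 2017; Fang et al., 2018) brings the number of component gradients to $O(\sqrt n/\epsilon^2)$ (Shen et al., 2019; Yurtsever et al., 2019). Without gradients, Balasubramanian & Ghadimi (2018) used $O(d/\epsilon^4)$ queries. The FZFW method of Gao & Huang (2020, Theorem 1 and Corollary 1) uses $O(d\sqrt n/\epsilon^2)$, as does the method of Huang et al. (2020). To our knowledge this is still the best bound for (1). The later method of Ye et al. (2025) has a larger total cost in the non-convex case.

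The bound $d\sqrt n/\epsilon^2$ pays $d$ queries for each gradient of the first-order method. Is this necessary? Often it is not. A Frank-Wolfe step feels the gradient error only through its inner products with $\Omega-\Omega$. For errors produced by Gaussian directions, these inner products can be much smaller than the Euclidean norm suggests.

The second question is how far the cost can fall. The closest lower bounds concern unconstrained problems. Peng et al. (2026) show that order $\sqrt n/\epsilon^2$ component gradients are needed when each component is smooth. Xia & Yuan (2026) show that order $d/\epsilon^2$ exact values of a single function are needed when $d\gtrsim\epsilon^{-2}\log(1/\epsilon)$. These results do not show that the factors $d$ and $\sqrt n$ multiply, and they do not address the role of $\Omega$.

Our contributions are the following; see also Table 1.

- We give a subspace zeroth-order Frank-Wolfe method (SZFW). Its simplest form is never worse than FZFW in order, and is polynomially better on the $\ell_1$ ball, the simplex and the nuclear-norm ball (Theorem 1).
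- On every compact convex set, a suitable choice of subspaces gives $\tilde O(\kappa(\Omega)\sqrt n/\epsilon^2)$ queries (Theorem 2).
- We prove a matching lower bound (Theorem 3 and Corollary 3). It also shows that FZFW is optimal on the Euclidean ball and the cube, so any improvement has to depend on $\Omega$.

*Table 1. Function queries divided by $\sqrt n\,LD^2\Delta/\epsilon^2$, up to constants. Both methods also pay $O(nd)$ once. Section 4 gives the ranges of the lower bounds.*

| Feasible set | FZFW | SZFW (this work) | Lower bound (this work) |
|---|---|---|---|
| $\ell_1$ ball, simplex | $d$ | $\sqrt{d\log d}$ | $\sqrt d$ |
| $\ell_p$ ball, fixed $p\in(1,2)$ | $d$ | $d^{3/2-1/p}$ | $d^{3/2-1/p}$ |
| Nuclear-norm ball, square matrices | $d$ | $d^{3/4}$ | $d^{3/4}$ |
| Euclidean ball, cube | $d$ | $d$ | $d$ |
| General $\Omega$ | $d$ | $\min\{d,\kappa\log^5(2d)\}$ | $\kappa$ (Corollary 3) |

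## 2. Preliminaries

Norms are Euclidean unless marked otherwise. $B^k$ is the unit ball of $\mathbb R^k$, and $\Pi_E$ is the orthogonal projection onto $E$. The letters $c,C$ denote positive universal constants that may change between occurrences. Numbered constants are fixed.

**Assumption 1.** *Each $\nabla f_i$ is $L$-Lipschitz on $\Omega+\mu_0B^d$ for some $\mu_0>0$.*

The margin $\mu_0$ may be arbitrarily small. The finite differences of FZFW need it too.

**Assumption 2.** *$\Omega$ is compact and convex, with diameter $D>0$.*

**Assumption 3.** *A point $\mathbf x_0\in\Omega$ with $F(\mathbf x_0)-\min_\Omega F\le\Delta$ is given, where $\Delta>0$.*

**Convergence Criterion.** For $0<\epsilon\le LD^2$, we seek $\hat{\mathbf x}\in\Omega$ with $\mathbb E\,\mathcal G(\hat{\mathbf x})\le\epsilon$, where

$$\mathcal G(\mathbf x)=\max_{\mathbf u\in\Omega}\langle\nabla F(\mathbf x),\mathbf x-\mathbf u\rangle .$$

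**Oracle Model.** The function query oracle (FQO) returns the exact value $f_i(\mathbf x)$ for a chosen pair $(i,\mathbf x)$. The linear oracle (LO) minimizes a linear function over $\Omega$.

**Geometry of the Feasible Set.** The Gaussian width of a bounded set $K$ is $w(K)=\mathbb E\sup_{\mathbf x\in K}\langle\mathbf g,\mathbf x\rangle$, where $\mathbf g$ is standard Gaussian. We use the standard facts that $D/\sqrt{2\pi}\le w(\Omega)\le D\sqrt d/2$ and that $w(AK)\le\|A\|\,w(K)$ for linear $A$.

Let $r_k$ be the largest radius of a $k$-dimensional ball, with any center, contained in a $k$-dimensional orthogonal projection of $\Omega$. Define

$$\kappa=\kappa(\Omega)=\max_{1\le k\le d}\frac{k\,r_k}{D}.$$

Since $r_k\le r_1=D/2$, we have $1/2\le\kappa\le d/2$.

## 3. Near-Optimal Zeroth-Order Method for Constrained Non-Convex Problems

### 3.1. Zeroth-Order Gradient Estimator

For $\mathbf g\neq0$ and $0<\mu\le\mu_0$, put

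$$\hat\partial_{\mathbf g}f_i(\mathbf x)=\frac{\|\mathbf g\|}{\mu}\Big(f_i\big(\mathbf x+\mu\mathbf g/\|\mathbf g\|\big)-f_i(\mathbf x)\Big).$$

This differs from $\langle\nabla f_i(\mathbf x),\mathbf g\rangle$ by at most $L\mu\|\mathbf g\|/2$.

Fix an orthogonal decomposition $\mathbb R^d=E_1\oplus\dots\oplus E_s$, with $d_j=\dim E_j\ge1$ and orthonormal bases $\mathcal B_j$. We track each $\Pi_{E_j}\nabla F(\mathbf x_t)$ separately. A *restart* sets

$$\mathbf v_t^j=\frac1n\sum_{i=1}^n\sum_{\mathbf e\in\mathcal B_j}\hat\partial_{\mathbf e}f_i(\mathbf x_t)\,\mathbf e.\tag{2}$$

An *update* draws $b$ independent pairs $(i,\mathbf g)$, with $i$ uniform and $\mathbf g$ an independent standard Gaussian vector in $E_j$, and sets

$$\mathbf v_t^j=\mathbf v_{t-1}^j+\frac1b\sum_{(i,\mathbf g)}\Big(\hat\partial_{\mathbf g}f_i(\mathbf x_t)-\hat\partial_{\mathbf g}f_i(\mathbf x_{t-1})\Big)\mathbf g.\tag{3}$$

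The cost will be governed by

$$W=\frac1D\sum_{j=1}^s\sqrt{d_j}\;w(\Pi_{E_j}\Omega).$$

Coordinate restarts with Gaussian updates come from SPIDER-SZO (Fang et al., 2018). Non-Euclidean bounds for random-direction estimators appear in Duchi et al. (2015), and Gaussian-width bounds for linear estimators in Plan et al. (2017). We add a width bound for the adaptive recursion (3), and a separate restart period for each subspace.

### 3.2. Subspace Zeroth-Order Frank-Wolfe Method

**Algorithm 1 (SZFW).** Input: $\mathbf x_0$, $T$, $\gamma$, $\mu$, $b$, and periods $q_1,\dots,q_s$.

For $t=0,\dots,T-1$:

1. For each $j$, compute $\mathbf v_t^j$ by (2) if $q_j$ divides $t$, and by (3) otherwise.
2. Put $\mathbf v_t=\sum_j\mathbf v_t^j$ and find $\mathbf u_t\in\arg\min_{\mathbf u\in\Omega}\langle\mathbf v_t,\mathbf u\rangle$.
3. Put $\mathbf x_{t+1}=\mathbf x_t+\gamma(\mathbf u_t-\mathbf x_t)$.

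Output: $\hat{\mathbf x}$, drawn uniformly from $\mathbf x_0,\dots,\mathbf x_{T-1}$.

**Theorem 1.** *Let Assumptions 1–3 hold. Take $b=\lceil\sqrt n\,W\rceil$, $q_j=\lceil nd_j/b\rceil$, $\gamma\in(0,1]$ and $\mu\le\min\{\mu_0,\gamma D/(Td)\}$. Then Algorithm 1 makes $T$ LO calls and at most $2nd+6sb(T-1)$ function queries, and*

$$\mathbb E\,\mathcal G(\hat{\mathbf x})\le\frac{\Delta}{\gamma T}+12\gamma LD^2 .$$

*Proof sketch.* Between restarts, the error in $E_j$ is a martingale, up to a small bias. We dominate its increments in the convex order by independent isotropic vectors, whose effect on the linear oracle is measured by $w(\Pi_{E_j}\Omega)$. The full proof is in Section 6.1.

**Corollary 1.** *Accuracy $\epsilon$ is reached with $\lceil48LD^2\Delta/\epsilon^2\rceil$ LO calls and*

$$O\Big(nd+sW\,\frac{\sqrt n\,LD^2\Delta}{\epsilon^2}\Big)\ \text{function queries}.$$

*Proof.* Take $\gamma=\epsilon/(24LD^2)$ and $T=\lceil48LD^2\Delta/\epsilon^2\rceil$. Since $W\ge w(\Omega)/D\ge1/\sqrt{2\pi}$, we have $b=O(\sqrt n\,W)$. □

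**Remark 1.** For $s=1$, the factor $d$ of FZFW becomes $W=\sqrt d\,w(\Omega)/D\le d/2$. No sparsity of the gradients is assumed.

### 3.3. Choosing the Subspaces

**Theorem 2.** *Every $\Omega$ satisfying Assumption 2 admits a decomposition with $s\le C\log(2d)$ and $W\le C\kappa\log^4(2d)$.*

*Proof sketch.* We approximate $\Omega$ by an ellipsoid and split the axes at their median length. The width along the short axes is then controlled by the inradius of a projection along the long axes. We recurse on the long axes. Such halving is familiar in convex geometry, and Hardt & Talwar (2010) used it in differential privacy. The full proof is in Section 6.2.

**Corollary 2.** *On every such $\Omega$, SZFW reaches accuracy $\epsilon$ with $O\big(nd+\kappa\log^5(2d)\sqrt n\,LD^2\Delta/\epsilon^2\big)$ function queries.*

*Proof.* Combine Theorem 2 and Corollary 1. □

**Remark 2.** One subspace does not always suffice. On the product of a unit Euclidean ball of dimension $\sqrt d$ and a unit $\ell_1$ ball of dimension $d-\sqrt d$, one subspace gives $W\asymp d^{3/4}$, while two give $W=O(\sqrt{d\log d})$. The decomposition depends only on $\Omega$ and costs no function queries. We do not bound the work needed to find it.

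### 3.4. Matching Lower Bound

Here an algorithm may be randomized and adaptive, may know $\Omega$ completely, and may query anywhere in $\mathbb R^d$. Write $\Lambda=\log(2ndLD^2/\epsilon)$.

**Theorem 3.** *Suppose that a linear map $A:\mathbb R^d\to\mathbb R^{1+M+k}$ with $\|A\|\le1$ and a point $\mathbf x_0\in\Omega$ satisfy*

$$A(\Omega-\mathbf x_0)\supset[-a,a]\times\rho B^M\times rB^k,\qquad0<r\le\rho\le a\le r\sqrt n.\tag{4}$$

*Suppose also that*

$$\Delta\le L\rho^2,\qquad\epsilon\le c\,r\sqrt{L\Delta/(n\Lambda^3)},\qquad\min\{M,k\}\ge C\Lambda^2.\tag{5}$$

*Then, for every algorithm that makes at most $c\,kra\sqrt n\,L\Delta/\epsilon^2$ queries, there are $L$-smooth functions $f_1,\dots,f_n$ on $\mathbb R^d$ satisfying Assumption 3 for which $\mathbb P(\mathcal G(\hat{\mathbf x})\ge4\epsilon)\ge1/2$. In particular, $\mathbb E\,\mathcal G(\hat{\mathbf x})>\epsilon$.*

*Proof sketch.* The instance has many stages. In each, the algorithm must locate the mean of $n$ Gaussian vectors in $\mathbb R^k$. A function value gives one linear measurement of one vector, so a stage costs order $nk$ queries. The vectors are $\sqrt n$ times longer than their mean, and smoothness therefore forces the stages to lie far apart. We separate them along the segment in (4), where a slope of order $\epsilon/a$ keeps the gap large. A binary tree orders the stages. All nodes of one height share their coordinates, so $O(\Lambda^2)$ dimensions suffice for the tree. The full proof is in Section 6.3.

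**Remark 3.** Several ingredients have earlier sources. Hidden chains for stationarity are due to Carmon et al. (2020). Spreading a weak signal over all components is the idea of Peng et al. (2026). Xia & Yuan (2026) gate each stage by a hidden center, reduce exact values to linear measurements, and nest chains. Recursive constructions also appear in the fixed-dimension first-order bounds of Ou et al. (2026). Our proof invokes none of their theorems.

**Corollary 3.** *Let $\Omega$ be any set satisfying Assumption 2, and suppose that*

$$\kappa\ge C\Lambda^2,\qquad n\ge(d/\kappa)^2,\qquad\Delta\le cL(\kappa D/d)^2,\qquad\epsilon\le c\Delta/\sqrt{n\Lambda^3}.$$

*In the worst case over the components and the starting point, the optimal query budget lies between $c$ and $C\log^5(2d)$ times*

$$\kappa(\Omega)\,\frac{\sqrt n\,LD^2\Delta}{\epsilon^2}.$$

*Proof.* In this range the displayed quantity dominates $nd$, so Corollary 2 gives the upper bound.

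For the lower bound, let $k_*$ attain the maximum defining $\kappa$, and put $r_*=r_{k_*}$. Then $k_*\ge2\kappa$ and $r_*\ge\kappa D/d$. Translate $\Omega$ so that it contains the points $\pm(D/2)\mathbf e$ for a unit vector $\mathbf e$. Then $|\langle\mathbf e,\mathbf x\rangle|\le D/2$ on $\Omega$. Inside the subspace attaining $r_{k_*}$, choose $E\perp\mathbf e$ of dimension $k_*-1$. The set $\Pi_E\Omega$ contains a ball $K$ of radius $r_*$.

Given $\mathbf y\in K$ and $|z|\le D/4$, choose $\mathbf x\in\Omega$ with $\Pi_E\mathbf x=\mathbf y$, and put $z'=(4z-\langle\mathbf e,\mathbf x\rangle)/3$. Since $|z'|\le D/2$, the point $\frac14\mathbf x+\frac34z'\mathbf e$ lies in $\Omega$. Its image under $A=(\langle\mathbf e,\cdot\rangle,\Pi_E)$ is $(z,\mathbf y/4)$. Hence $A\Omega\supset[-D/4,D/4]\times K/4$.

Let $\mathbf x_0\in\Omega$ map to the center of this product. After dropping at most one coordinate, (4) holds with $a=D/6$, $\rho=r=r_*/6$ and $M=k=\lfloor(k_*-1)/2\rfloor$. The hypotheses give $\Delta\le Lr^2$, hence $\Delta\le r\sqrt{L\Delta}$, and (5) follows. Finally, $kra\ge\kappa D^2/144$. □

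## 4. Examples

We report no numerical experiments. Instead we evaluate the bounds on standard sets, including the three used in the experiments of Gao & Huang (2020). All upper bounds below use $s=1$ and hold for every $n$, $\Delta$ and $\epsilon$. The lower bounds assume (5).

**The $\ell_p$ balls, $1\le p\le2$.** The width of the unit ball is $O(\sqrt{\log d})$ for $p=1$, and $O_p(d^{1-1/p})$ for $p>1$. Thus $W=O(\sqrt{d\log d})$ and $W=O_p(d^{3/2-1/p})$, respectively.

For the lower bound, split the coordinates into groups of sizes $1$, $M=\lceil C\Lambda^2\rceil$ and $k=d-1-M$. When $n\ge d^{2/p-1}$, condition (4) holds with

$$a=\tfrac13,\qquad\rho=\tfrac13M^{1/2-1/p},\qquad r=\tfrac13d^{1/2-1/p}.$$

This gives the factor $d^{3/2-1/p}$ for $\Delta$ up to order $LD^2M^{1-2/p}$. On the Euclidean ball, every $n\ge1$ is allowed.

**The simplex.** Its width is $O(\sqrt{\log d})$. The map $\mathbf x\mapsto((x_{2j-1}-x_{2j})/\sqrt2)_j$ has norm one and sends it onto an $\ell_1$ ball of radius $1/\sqrt2$ in dimension $\lfloor d/2\rfloor$. Both $\ell_1$ bounds therefore carry over.

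**The nuclear-norm ball.** For $p\times p$ matrices, $d=p^2$ and the unit ball has width at most $2\sqrt p$. Thus $W\le d^{3/4}$. In (4), use the first row for the first two factors and the other rows for the third, with $a=\rho=1/3$ and $r=1/(3\sqrt p)$. This gives the factor $d^{3/4}$ for $n\ge\sqrt d$ and $\Delta\le LD^2/36$.

**The cube.** As always, $W\le d/2$. Kashin (1977) gives a subspace of dimension $\lfloor d/2\rfloor$ on which $\|\mathbf x\|_1\ge c\sqrt d\,\|\mathbf x\|$. The projection of $[-1,1]^d$ onto it contains a ball of radius $c\sqrt d$. So (4) holds with $a=\rho=r\asymp D$ and $M,k\asymp d$. This gives the factor $d$ for every $n$ and for $\Delta\le cLD^2$.

## 5. Conclusion

The dimension factor in zeroth-order non-convex finite-sum optimization can be reduced from $d$ to $\kappa(\Omega)$, up to logarithms. In the range of Corollary 3 it cannot be reduced further. Our bounds do not determine the complexity for small $n$ on thin sets, or for sets with $\kappa$ below the polylogarithmic threshold. They also leave a factor $\sqrt{\log d}$ open on the $\ell_1$ ball.

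## 6. Supplemental Materials

### 6.1. Proof of Theorem 1

Define the seminorm $\|\mathbf v\|_\circ=\max_{\mathbf x,\mathbf x'\in\Omega}\langle\mathbf v,\mathbf x-\mathbf x'\rangle\le D\|\mathbf v\|$. Let $\mathbf u_t^*$ attain $\mathcal G(\mathbf x_t)$. Since $\langle\mathbf v_t,\mathbf u_t-\mathbf u_t^*\rangle\le0$,

$$\langle\nabla F(\mathbf x_t),\mathbf u_t-\mathbf x_t\rangle\le-\mathcal G(\mathbf x_t)+\langle\nabla F(\mathbf x_t)-\mathbf v_t,\mathbf u_t-\mathbf u_t^*\rangle .$$

Smoothness then gives

$$F(\mathbf x_{t+1})\le F(\mathbf x_t)-\gamma\mathcal G(\mathbf x_t)+\gamma\|\mathbf v_t-\nabla F(\mathbf x_t)\|_\circ+\tfrac12\gamma^2LD^2.\tag{6}$$

*Bias.* Define $\tilde{\mathbf v}_t^j$ by (2) and (3), with the same iterates and samples but with exact directional derivatives. A restart contributes at most $L\mu\sqrt{d_j}/2$ to $\|\mathbf v_t^j-\tilde{\mathbf v}_t^j\|$. Each update contributes at most $L\mu\,\mathbb E\|\mathbf g\|^2=L\mu d_j$ in expectation. Therefore

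$$\sum_j\mathbb E\|\mathbf v_t^j-\tilde{\mathbf v}_t^j\|_\circ\le DTL\mu d\le\gamma LD^2.\tag{7}$$

*Sampling error.* Fix $t$ and $j$. Telescoping from the last restart gives

$$\tilde{\mathbf v}_t^j-\Pi_{E_j}\nabla F(\mathbf x_t)=\frac1b(X_1+\dots+X_N),$$

where $N\le b(q_j-1)\le nd_j$ is deterministic and the terms are listed in the order of sampling. A sample $(i,\mathbf g)$ drawn at iteration $t'$ contributes

$$\langle\mathbf a_i,\mathbf g\rangle\mathbf g-\frac1n\sum_{i'}\mathbf a_{i'},\qquad\mathbf a_i=\Pi_{E_j}\big(\nabla f_i(\mathbf x_{t'})-\nabla f_i(\mathbf x_{t'-1})\big).$$

The vectors $\mathbf a_1,\dots,\mathbf a_n$ are determined by the past and have norm at most $\gamma LD$.

Let $Z_l=\vartheta_l\mathbf g_l$ be independent copies of the vector $Z$ of Lemma 4 in $E_j$, independent of the run. Replace $X_l$ by $(2+\pi)\gamma LD\,Z_l$ for $l=N,N-1,\dots,1$ in turn. At each step, condition on everything drawn before sample $l$ and on $Z_{l+1},\dots,Z_N$. By Lemma 4, the expected seminorm of the sum does not decrease.

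Given the scalars $\vartheta_l$, the vector $\sum_lZ_l$ is $(\sum_l\vartheta_l^2)^{1/2}$ times a standard Gaussian vector in $E_j$. Hence $\mathbb E\|\sum_lZ_l\|_\circ\le2\sqrt N\,w(\Pi_{E_j}\Omega)$, and

$$\sum_j\mathbb E\|\tilde{\mathbf v}_t^j-\Pi_{E_j}\nabla F(\mathbf x_t)\|_\circ\le2(2+\pi)\gamma LD^2\,\frac{\sqrt n\,W}{b}\le10.3\,\gamma LD^2.\tag{8}$$

Insert (7) and (8) into (6), sum over $t$, and divide by $\gamma T$. This proves the bound on the gap.

*Queries.* Subspace $j$ has at most $1+(T-1)/q_j$ restarts, each costing at most $2nd_j$ queries. It has at most $T-1$ updates, each costing $4b$. Its total is at most $2nd_j+6b(T-1)$. Summing over $j$ completes the proof. □

### 6.2. Proof of Theorem 2

Let $V_0$ be the span of $\Omega-\Omega$. If $V_0^\perp\neq\{0\}$, take it as one subspace. It contributes nothing to $W$.

We claim that every $V\subset V_0$ of dimension $k\ge4$ has an orthogonal splitting $V=E\oplus V'$ with $\dim V'=\lfloor k/2\rfloor$ and

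$$\sqrt{\dim E}\;w(\Pi_E\Omega)\le C\kappa D\log^3k.\tag{9}$$

The set $\Pi_V\Omega$ has non-empty interior in $V$. By Lemma 5 and the polar decomposition, a translate $K$ of it equals $AK_0$, where $A$ is positive definite on $V$ and

$$w(K_0)\,w(K_0^\circ)\le Ck\log^3k .$$

Let $E$ be spanned by eigenvectors for the $\lceil k/2\rceil$ smallest eigenvalues of $A$. Let $\theta$ be the largest of these eigenvalues, and let $V'=V\cap E^\perp$. Then $\|\Pi_EA\|\le\theta$ and $\|\Pi_{V'}A^{-1}\|\le1/\theta$. Since $K^\circ=A^{-1}K_0^\circ$,

$$w(\Pi_EK)\le\theta\,w(K_0),\qquad w(K^\circ\cap V')\le w(\Pi_{V'}K^\circ)\le w(K_0^\circ)/\theta .$$

Apply Lemma 6 inside $V'$ with codimension $\lfloor\frac12\dim V'\rfloor\ge k/7$. It gives $Y\subset V'$ with $\dim Y\ge k/5$ such that $K^\circ\cap Y$ lies in the centered ball of radius $Cw(K_0^\circ)/(\theta\sqrt k)$. The polar of $K^\circ\cap Y$ within $Y$ is $\Pi_YK$, which therefore contains a ball of radius $c\theta\sqrt k/w(K_0^\circ)$. Thus

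$$\kappa D\ge\frac{c\,\theta k^{3/2}}{w(K_0^\circ)}\ge\frac{c\sqrt k\,\theta\,w(K_0)}{\log^3k}\ge\frac{c\sqrt k\,w(\Pi_E\Omega)}{\log^3k},$$

which proves (9).

Start with $V=V_0$ and repeat on $V'$ until the dimension is at most $3$. The last subspace contributes at most $3/2\le3\kappa$ to $W$. There are $O(\log(2d))$ subspaces, each contributing $O(\kappa\log^3(2d))$. □

### 6.3. Proof of Theorem 3

We build a normalized random instance, prove three lemmas about it, and then scale it into $\Omega$.

**Parameters and variables.** Fix integers $J,m,k\ge1$ and $j_0\ge0$, and put $N=2^J$ and $P=2^{j_0}$. Fix

$$\sigma\ge P,\qquad0<\lambda\le\min\{\lambda_0,\sigma/\sqrt n\},$$

where the universal constant $\lambda_0\le1$ is chosen in Lemma 2. For $j\ge0$, put

$$\eta_j=2^{j/2}+P(j-j_0)_+,\qquad s_j=2^{j/2}+\sigma(j-j_0)_+ .$$

Let $\alpha_0=0$ and $\alpha_j=2\alpha_{j-1}+3\eta_j$. Using $\sum_{j\ge1}2^{-j}\eta_j<4.5$, we have

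$$1\le\eta_j\le2^{j+1},\qquad\eta_j/s_j\ge P/\sigma,\qquad\alpha_j\le14\cdot2^j.\tag{10}$$

The variable $\zeta$ consists of the *blocks* $z\in\mathbb R$, $y_0\in\mathbb R^k$, and $x_j,y_j\in\mathbb R^m$ for $1\le j\le J$. The blocks $z,y_0$ have *height* $0$, and $x_j,y_j$ have height $j$. Smoothness will be measured in the norm

$$\|\zeta\|_*^2=\sigma^2z^2+\|y_0\|^2+\sum_{j=1}^Js_j^2\big(\|x_j\|^2+\|y_j\|^2\big).$$

**Cutoffs.** Fix a $C^\infty$ function $\chi$ that equals $1$ on $(-\infty,0]$, equals $0$ on $[1,\infty)$, and has $-2\le\chi'<0$ on $(0,1)$. Write $\chi_{e,f}(x)=\chi\big((\|x\|-e)/(f-e)\big)$, and define

$$\beta_1=\chi_{0.1,\,0.14},\qquad\beta_0=1-\chi_{0.16,\,0.2},\qquad\psi=\chi_{0.05,\,0.25},\qquad S=\chi_{0.05,\,7},$$

$$R(x)=\int_0^{\|x\|}\big(1-\chi(t-3)\big)\,dt .$$

Their gradients and Hessians are bounded in operator norm, independently of the dimension. The supports of $\beta_0$ and $\beta_1$ are disjoint.

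Let $\|v\|\le2$ and $x\ne v$, and let $\partial$ be the derivative in $x$ along the unit vector pointing to $v$. Evaluate $\beta_0,\beta_1,\psi,S$ at $x-v$, and $R$ at $x$. For a universal $c_0>0$,

$$\begin{gathered}\partial\beta_1,\ \partial\psi,\ \partial S,\ -\partial\beta_0,\ -\partial R\ \ge0,\\ \partial\psi\ge c_0\ \text{ if }0.1\le\|x-v\|\le0.2,\qquad\partial S-\partial R\ge c_0\ \text{ if }\|x-v\|\ge0.1.\end{gathered}\tag{11}$$

Only the claims involving $R$ need comment. This function vanishes for $\|x\|\le3$. For $\|x\|\ge3$, the cosine of the angle between $x$ and $x-v$ is at least $(\|x\|-2)/(\|x\|+2)\ge1/5$. If $\|x-v\|\ge6$, then $\|x\|\ge4$, so $-\partial R\ge1/5$. For distances in $[0.1,6]$, $\partial S$ is bounded below.

**Keys.** Take a complete binary tree with root $o$ and leaves $t=0,\dots,N-1$, numbered from left to right. Leaves have height $0$. An internal node $\nu$ has left child $\nu0$ and right child $\nu1$. Draw independently

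$$\xi_{i,t}\sim\mathcal N\big(0,\tfrac nkI_k\big)\quad(i\le n,\ t\text{ a leaf}),\qquad u_\nu,v_\nu\sim\mathcal N\big(0,\tfrac1mI_m\big)\quad(\nu\text{ internal}).$$

For a leaf, put $u_t=\frac1n\sum_i\xi_{i,t}\sim\mathcal N(0,I_k/k)$.

The vectors $u_\nu$ and $v_\nu$, including the $u_t$, are the *keys*. If $\nu$ has height $j$, then $u_\nu$ belongs to block $y_j$ and $v_\nu$ to block $x_j$, and we write $\Gamma_\nu=\beta_1(y_j-u_\nu)$. An outcome is *regular* if all keys have norm at most $2$ and all $\|\xi_{i,t}\|\le2\sqrt n$.

**The functions.** Let $p(0),p(1),\dots$ be the periodic sequence

$$0,1,\dots,P-1,\ P-1,\dots,1,0,\ 0,1,\dots$$

Put $U_t(z)=\sqrt{1+(z-p(t))^2}-t$. Then $0\le U_t-U_{t+1}\le2$.

For a leaf, let $H_t=U_t$. For a node $\nu$ of height $j\ge1$, let $t_\nu$ be the first leaf below $\nu1$, and define

$$\begin{aligned}
V_\nu&=U_{t_\nu}-\alpha_{j-1}-\eta_j,\\
G_{\nu,0}&=H_{\nu0}-\eta_j\Gamma_{\nu0}\,S(x_j-v_\nu),\\
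G_{\nu,1}&=H_{\nu1}-\alpha_{j-1}-\eta_j-\eta_j\Gamma_{\nu1}\,S(y_j-u_\nu),\\
H_\nu&=V_\nu+\sum_{\iota\in\{0,1\}}\beta_\iota(x_j-v_\nu)\,(G_{\nu,\iota}-V_\nu)-\eta_j\psi(x_j-v_\nu).
\end{aligned}\tag{12}$$

In words, completing the left subtree reveals $v_\nu$. Moving $x_j$ there switches to the right subtree, and completing that subtree reveals $u_\nu$.

For a leaf $t$, put

$$\omega_t=\beta_1(z-p(t))\prod_\nu\beta_\iota(x_j-v_\nu).$$

The product runs over the ancestors $\nu$ of $t$ with height $j>j_0$, and $\nu\iota$ is the child on the way to $t$.

The $\omega_t$ have pairwise disjoint supports. Indeed, if the lowest common ancestor of two leaves has height above $j_0$, its factors $\beta_0$ and $\beta_1$ separate them. Otherwise their values of $p$ differ.

Finally, define

$$\phi_i=H_o+\sum_{j=1}^J\eta_j\big(R(x_j)+R(y_j)\big)+\frac\lambda2\|y_0\|^2-\lambda\,\chi_{12,24}(y_0/\sigma)\sum_t\omega_t\langle\xi_{i,t},y_0\rangle.\tag{13}$$

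The mean $\phi=\frac1n\sum_i\phi_i$ is given by (13) with $u_t$ in place of $\xi_{i,t}$.

**Lemma 1.** *For a regular outcome, $\phi(0)-\inf\phi\le16N$, and each $\phi_i$ is $C_0$-smooth with respect to $\|\cdot\|_*$, for a universal $C_0\ge1$.*

*Proof.* Let $\nu$ have height $j$, first leaf $t'$ and last leaf $t''$. We show by induction that

$$U_{t''}-\alpha_j\le H_\nu\le U_{t'}.$$

This is clear for leaves. For an internal node, the bounds for its children give

$$U_{t'}\ge G_{\nu,0}\ge V_\nu\ge G_{\nu,1}\ge U_{t''}-2\alpha_{j-1}-2\eta_j.\tag{14}$$

Since $H_\nu+\eta_j\psi$ is a convex combination of the three middle terms, the induction closes. Hence $\phi(0)\le1$ and $\phi\ge1-(N-1)-14N-2\lambda$, which proves the first claim.

*Smoothness of $H_o$.* Write

$$H_\nu=\beta_0H_{\nu0}+\beta_1(H_{\nu1}-\alpha_{j-1}-\eta_j)+(1-\beta_0-\beta_1)V_\nu-\eta_jQ_\nu .$$

The weights depend only on $x_j$. The three weighted functions depend only on blocks of height below $j$. By (10) and (14), they differ from each other by $O(2^j)$. The function $Q_\nu$ depends only on $x_j,y_j,y_{j-1}$, and its first two derivatives are bounded.

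For blocks $X,X'$ of heights $h\le h'$, we claim that

$$\|\nabla_XH_\nu\|\le C2^h,\qquad\|\nabla_X\nabla_{X'}H_\nu\|\le C2^h\qquad\text{for all }\nu.\tag{15}$$

The first derivative vanishes for $j<h$ and is $O(2^h)$ for $j=h$. For $j>h$, it is a convex combination of the same derivative of $H_{\nu0}$, $H_{\nu1}$ and $V_\nu$, plus a term from $Q_\nu$. The derivative of $V_\nu$ has norm at most $1$. The term from $Q_\nu$ occurs only for $j=h+1$, where it is $O(2^h)$. So the constant does not grow with $j$.

The second derivative vanishes for $j<h'$. The other cases are as follows.

- If $j=h'=h$, it is $O(2^h)$ directly.
- If $j=h'>h$, it consists of the terms $\nabla_{X'}\beta_\iota\otimes\nabla_X(H_{\nu\iota}-V_\nu)$ and, only when $h=j-1$, a term from $Q_\nu$. All of these are $O(2^h)$.
- If $j>h'$, the convex-combination argument applies again. The term from $Q_\nu$ occurs only when $X=X'=y_{j-1}$.

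This proves (15). In the norm $\|\cdot\|_*$, a block of height $h$ has scale at least $2^{h/2}$. The scaled Hessian blocks of $H_o$ thus have norm $O(2^{-|h-h'|/2})$. There are two blocks per height, so the row sums of these norms are bounded, and so is the operator norm.

*The other terms.* The second and third terms of (13) have bounded scaled Hessians, because $\eta_j\le2s_j^2$ and $\lambda\le1$.

The last term has locally at most one non-zero summand. This summand is a product of functions of the separate variables $z$, $y_0/\sigma$ and $x_j$ for $j>j_0$, multiplied by $\lambda\sigma\|\xi_{i,t}\|\le2\sigma^2$. Each factor is bounded together with its first two derivatives, and all but one take values in $[0,1]$. By Cauchy–Schwarz, the scaled Hessian has norm at most

$$C\sigma^2\Big(2\sigma^{-2}+\sum_{j>j_0}s_j^{-2}\Big)=O(1).\qquad\square$$

**Lemma 2.** *There are universal $c_1,\lambda_0>0$ such that the following hold for every regular outcome and every $\zeta$.*

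*(a) Each block $X$ satisfies $\langle\nabla_X\phi,X\rangle\ge-K_X\|\nabla_X\phi\|$, where $K_z=P$, $K_{y_0}=11$, and $K_X=9$ for the other blocks.*

*(b) If $|\partial_z\phi|<c_1$, $\|\nabla_{y_0}\phi\|<c_1\lambda$, and $\|\nabla_{x_j}\phi\|,\|\nabla_{y_j}\phi\|<c_1\eta_j$ for all $j\ge1$, then $\|y_J-u_o\|\le0.1$.*

*Proof.* (a) It suffices to show that $\langle\nabla_X\phi,X\rangle\ge0$ when $\|X\|>K_X$.

- For a block of positive height, only $R(X)$ then varies with $X$.
- For $|z|>P$, all $\omega_t$ vanish nearby. Also, $\partial_zH_o$ is a convex combination of numbers $U_t'(z)$, and each has the sign of $z$.
- For $\|y_0\|\ge11$, $H_o$ is locally independent of $y_0$. The gradient of $\chi_{12,24}(y_0/\sigma)\langle u_t,y_0\rangle$ has norm at most $5\|u_t\|\le10$. So the radial derivative of $\phi$ in $y_0$ is at least $\lambda$.

(b) Put $c_1=\min\{c_0/3,1/30\}$. The last item shows that $\|y_0\|<11$. Hence the cutoff $\chi_{12,24}(y_0/\sigma)$ equals $1$ near $\zeta$, and the last term of $\phi$ has gradient of norm at most $C\lambda$ in $z$ and in each $x_j$. Choose $\lambda_0\le1$ so that this is at most $c_1$.

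Call a node $\nu$ of height $j$ *active* if, with the blocks of greater height frozen at their values in $\zeta$,

$$H_o=H_\nu-\theta\,\Gamma_\nu+\text{const}\qquad\text{for some constant }\theta\ge0 .$$

The root is active.

*Going down.* Let $\nu$ be active and internal. If $x_j\ne v_\nu$, differentiate in $x_j$ towards $v_\nu$. By (11) and (14), the terms $\partial\beta_\iota\,(G_{\nu,\iota}-V_\nu)$ are non-positive. Therefore

$$\partial\phi\le-\eta_j\big(\partial\psi+\beta_0\Gamma_{\nu0}\,\partial S-\partial R\big)+c_1.\tag{16}$$

If $0.1\le\|x_j-v_\nu\|\le0.2$, the right side is at most $-2c_1\eta_j$, contrary to the hypothesis. So $\beta_\iota=1$ and $\beta_{1-\iota}=0$ for some $\iota$. Then $H_\nu=G_{\nu,\iota}-\eta_j\psi$, and $\nu\iota$ is active. Repeating this gives a path of active nodes ending at a leaf $t$.

*At the leaf.* We have $|U_t'(z)|<2c_1$, so $|z-p(t)|<0.1$ and $\omega_t=1$. As a function of $y_0$,

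$$\phi=\tfrac\lambda2\|y_0-u_t\|^2-\theta\beta_1(y_0-u_t)+\text{const}$$

near $\zeta$. Its gradient has norm at least $\lambda\|y_0-u_t\|$. Thus $\|y_0-u_t\|<c_1$ and $\Gamma_t=1$.

*Going up.* Let $\nu$ and $\nu\iota$ lie on the path, with $\Gamma_{\nu\iota}=1$. If $\iota=0$, then $\|x_j-v_\nu\|>0.2$, and (11) and (16) give $\partial\phi\le-2c_1\eta_j$. This is impossible, so $\iota=1$. As a function of $y_j$,

$$\phi=-\eta_jS(y_j-u_\nu)+\eta_jR(y_j)-\theta\beta_1(y_j-u_\nu)+\text{const}.$$

By (11), the hypothesis forces $\|y_j-u_\nu\|<0.1$, so $\Gamma_\nu=1$. Induction up to the root finishes the proof. □

**Lemma 3.** *Let $k\ge m\ge C\log(2nkN)$. Suppose an algorithm makes fewer than $nkN/4$ value queries to $\phi_1,\dots,\phi_n$. With probability at least $1/2$, the outcome is regular and the output satisfies $\|y_J-u_o\|>1/4$.*

*Proof.* Fix the algorithm's random seed. We run the algorithm against a simulator that charges each query to at most one leaf.

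A leaf is *finished* once it has at least $nk/4$ charges. An internal node is finished once both its children are. The key $u_\nu$ becomes *public* when $\nu$ is finished, and $v_\nu$ becomes public when $\nu0$ is finished. All other keys are *hidden*.

*The simulator.* It evaluates (13) after replacing each factor $\beta_0$, $\beta_1$ or $\psi$ centered at a hidden key by $1$, $0$ or $0$, respectively. This includes the factors $\Gamma_\nu$.

The remaining factors $S$ involve only public keys. Indeed, $S(x_j-v_\nu)$ is multiplied by $\Gamma_{\nu0}$, so it survives only if $\nu0$ is finished. Likewise, $S(y_j-u_\nu)$ is multiplied by $\beta_1(x_j-v_\nu)\Gamma_{\nu1}$, so it survives only if both children are finished.

The modified weights $\omega_t$ still have disjoint supports. The answer to a query $(i,\zeta)$ is therefore determined by the public keys and at most one number $\langle\xi_{i,t},y_0\rangle$. The leaf $t$, if there is one, is determined by $\zeta$ and the public keys. The simulator charges this leaf and records this number. It also records each key when it becomes public, and all of $\xi_{1,t},\dots,\xi_{n,t}$ when $t$ becomes finished.

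*The conditional law.* The record is a sequence of linear measurements. Each is chosen from the earlier ones and involves just one of the independent Gaussian vectors. By induction, these vectors remain independent and Gaussian given the record. Hidden keys of internal nodes keep their original law.

For an unfinished leaf $t$, the conditional covariance of $\xi_{i,t}$ is $\frac nk(I-\Pi_{i,t})$, where $\Pi_{i,t}$ projects onto the span of its measured directions. Hence $u_t$ has conditional covariance

$$\frac1k\Big(I-\frac1n\sum_i\Pi_{i,t}\Big),\qquad\text{with}\quad\operatorname{tr}\Big(\frac1n\sum_i\Pi_{i,t}\Big)<\frac k4 .$$

So every hidden key $u$, of dimension $e\in\{m,k\}$, has at least $e/2$ covariance eigenvalues that are at least $1/(2e)$.

A scalar Gaussian $X$ with variance $\varsigma^2$ and any mean satisfies $\mathbb E\exp(-\theta X^2)\le(1+2\theta\varsigma^2)^{-1/2}$ for $\theta\ge0$. Thus, given the record, any point $y$ determined by it satisfies

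$$\mathbb P\big(\|u-y\|\le\tfrac14\big)\le\exp(3e/16)\;\mathbb E\exp\big(-3e\|u-y\|^2\big)\le\exp(3e/16)\,4^{-e/4}\le\exp(-m/7).$$

*Comparison with the true run.* There are fewer than $3N$ keys, and at most $nkN$ query and output points. Except with probability $3nkN^2\exp(-m/7)$, no such point of the simulated run comes within $1/4$ of a currently hidden key in that key's block.

On this event, every simulated answer equals the true answer, so the two runs coincide. Finishing the root takes at least $nkN/4$ charges, so $u_o$ is still hidden at the end. The output is therefore more than $1/4$ away from it.

Finally, by Gaussian concentration, the outcome is irregular with probability at most $(n+3)N\exp(-m/2)$. The two failure probabilities sum to at most $1/2$ when $C$ is large. □

*Proof of Theorem 3.* **Scaling.** Let $P$ be the power of two in $(a/(2\rho),a/\rho]$, and put

$$\sigma=\Big(\frac{a\sqrt n}{r}\Big)^{1/2},\qquad\lambda=\frac{\lambda_0\sigma}{\sqrt n},\qquad\tau=\frac{C_1\epsilon\sigma}{La},\qquad C_1=\frac{16C_0}{c_1\lambda_0}.$$

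By (4), $P\le a/r\le\sigma\le\sqrt n$, so these parameters are admissible. Also $r\lambda=\lambda_0a/\sigma$. Let $N=2^J$ be the largest power of two not exceeding

$$10^{-4}\frac{\Delta}{L\tau^2}=\frac{10^{-4}}{C_1^2}\cdot\frac{arL\Delta}{\sqrt n\,\epsilon^2}.\tag{17}$$

If $c$ in (5) is small, then $N\ge2$. Moreover $N\le(LD^2/\epsilon)^2$, so $J\le3\Lambda$. Take the smallest $m$ that meets the lower bound in Lemma 3. Then $m=O(\Lambda)$, and (5) gives $m\le k$ and $2Jm\le M$. After dropping coordinates, we may assume $M=2Jm$.

Define $\zeta(\mathbf x)$ and the components by

$$A(\mathbf x-\mathbf x_0)=(\mathbf z_1,\mathbf z_2,\mathbf z_3)=\tau\big(\sigma z,\ (s_jx_j,s_jy_j)_{j=1}^J,\ y_0\big),\qquad f_i(\mathbf x)=\frac{L\tau^2}{C_0}\,\phi_i(\zeta(\mathbf x)).$$

For a regular outcome, Lemma 1 and (17) show that each $f_i$ is $L$-smooth on $\mathbb R^d$ and that $F(\mathbf x_0)-\inf F\le\Delta$.

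**The gap.** Let $\mathbf h_1,\mathbf h_2,\mathbf h_3$ be the gradients of $L\tau^2\phi/C_0$ with respect to $\mathbf z_1,\mathbf z_2,\mathbf z_3$. By (4),

$$\mathcal G(\mathbf x)\ge\sum_{l=1}^3\langle\mathbf h_l,\mathbf z_l\rangle+a\|\mathbf h_1\|+\rho\|\mathbf h_2\|+r\|\mathbf h_3\| .$$

Lemma 2(a) and Cauchy–Schwarz give $\langle\mathbf h_l,\mathbf z_l\rangle\ge-K_l\|\mathbf h_l\|$, with

$$K_1=\tau\sigma P,\qquad K_2=9\tau\Big(2\sum_{j=1}^Js_j^2\Big)^{1/2},\qquad K_3=11\tau .$$

By (5), $\tau\sigma=C_1\epsilon\sqrt n/(Lr)\le C_1c\,\rho\,\Lambda^{-3/2}$. Since $P\le a/\rho$ and $\sigma\ge\rho/r$, this gives $K_1\le C_1ca$ and $K_3\le11C_1cr$. Furthermore,

$$\tau^2\sum_js_j^2\le4\tau^2N+2\tau^2\sigma^2J^3\le\big(4\cdot10^{-4}+54C_1^2c^2\big)\rho^2 .$$

For small $c$ we obtain $K_1\le a/2$, $K_2\le\rho/2$ and $K_3\le r/2$. So every $\mathbf x\in\Omega$ satisfies

$$\mathcal G(\mathbf x)\ge\tfrac12\big(a\|\mathbf h_1\|+\rho\|\mathbf h_2\|+r\|\mathbf h_3\|\big).$$

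If $\|y_J-u_o\|>0.1$, then one of the inequalities assumed in Lemma 2(b) fails. Together with (10), this gives

$$\mathcal G(\mathbf x)\ge\frac{c_1L\tau}{2C_0}\min\Big\{\frac a\sigma,\ \frac{\rho P}\sigma,\ r\lambda\Big\}\ge\frac{c_1\lambda_0L\tau a}{4C_0\sigma}=4\epsilon .$$

**The query count.** One query to $f_i$ is one query to $\phi_i$. By Lemma 3 and averaging, an algorithm with fewer than $nkN/4$ queries has $\mathbb P(\mathcal G(\hat{\mathbf x})\ge4\epsilon)\ge1/2$ on some regular outcome. By (17), $nkN/4>c\,kra\sqrt n\,L\Delta/\epsilon^2$ when $c$ is small. □

### 6.4. Important Lemmas

Write $X\preceq Y$ if $\mathbb E\,\Phi(X)\le\mathbb E\,\Phi(Y)$ for all convex Lipschitz $\Phi$. The next lemma combines the standard techniques of Gaussian decoupling and symmetrization.

**Lemma 4.** *Let $\mathbf g$ be a standard Gaussian vector in a Euclidean space, and let $Z=\vartheta\mathbf g$ with $\vartheta\sim\mathcal N(0,1)$ independent of $\mathbf g$. If a random vector $\mathbf a$ is independent of $\mathbf g$ and $\|\mathbf a\|\le G$, then*

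$$\langle\mathbf a,\mathbf g\rangle\mathbf g-\mathbb E\mathbf a\preceq(2+\pi)\,G\,Z .$$

*Proof.* We use three consequences of convexity. First, $\mathbb E[Y\mid\mathcal F]\preceq Y$. Second, if $X_1\preceq\theta_1Z$ and $X_2\preceq\theta_2Z$ with $\theta_1,\theta_2\ge0$, then $X_1+X_2\preceq(\theta_1+\theta_2)Z$ under any coupling. Third, $\theta Z\preceq\theta'Z$ for $0\le\theta\le\theta'$, because $Z$ is centered.

Condition on $\mathbf a$, and let $\mathbf g'$ be an independent copy of $\mathbf g$. The vectors $\mathbf g_\pm=(\mathbf g\pm\mathbf g')/\sqrt2$ are independent standard Gaussians, and

$$\langle\mathbf a,\mathbf g\rangle\mathbf g-\mathbf a\preceq\langle\mathbf a,\mathbf g\rangle\mathbf g-\langle\mathbf a,\mathbf g'\rangle\mathbf g'=\langle\mathbf a,\mathbf g_+\rangle\mathbf g_-+\langle\mathbf a,\mathbf g_-\rangle\mathbf g_+ .$$

Each of the last two terms has the law of $\|\mathbf a\|Z$. Averaging over $\mathbf a$ gives $\langle\mathbf a,\mathbf g\rangle\mathbf g-\mathbf a\preceq2GZ$.

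For a unit vector $\mathbf e$, the sign $\varepsilon$ of $\langle Z,\mathbf e\rangle$ is uniform, and $\mathbb E[Z\mid\varepsilon]=\frac2\pi\varepsilon\mathbf e$. Hence $\varepsilon\mathbf a\preceq\frac\pi2GZ$ whenever $\varepsilon$ is a uniform sign independent of $\mathbf a$. With an independent copy $\mathbf a'$ of $\mathbf a$,

$$\mathbf a-\mathbb E\mathbf a\preceq\mathbf a-\mathbf a'\overset{\text{law}}{=}\varepsilon\mathbf a-\varepsilon\mathbf a'\preceq\pi GZ .$$

Adding the two bounds proves the lemma. □

The last two lemmas are quoted from the literature. Here $K^\circ=\{y:\langle x,y\rangle\le1\text{ for all }x\in K\}$.

**Lemma 5** (Bizeul & Klartag, 2025, Corollary 1.7 and Eq. (15), which incorporate a mean-width bound of E. Milman). *For $k\ge2$, every compact convex subset of $\mathbb R^k$ with non-empty interior has an invertible affine image $K_0$, with $0$ in its interior, such that $w(K_0)\,w(K_0^\circ)\le Ck\log^3k$. No symmetry is required.*

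**Lemma 6** (the $M^*$ bound; Vershynin, 2018, Theorem 9.4.2). *For every bounded $K\subset\mathbb R^k$ and $1\le m<k$, some subspace $Y$ of codimension $m$ satisfies $\operatorname{diam}(K\cap Y)\le Cw(K)/\sqrt m$.*
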